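# Exact likelihood-free posteriors can ignore the data in misspecified models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood-free methods approximate the posterior given a vector of summary statistics. We determine what this posterior itself does under misspecification, for a class of multiplicative time series models that includes GARCH(1,1), with sample autocorrelations as summaries. The parameter space is compact and the summaries are bounded. Even so, under an arbitrarily small incompatibility, the exact posterior concentrates on the parameter values with the heaviest tail, a set that does not depend on the data. The Gaussian synthetic likelihood has no such defect, so a more accurate approximation can give worse inference. We find sharp exponents for the level of misspecification at which the failure begins, and for the simulation budget at which approximate Bayesian computation inherits it. Tempering does not help, and we determine how heavy the tail of an error model must be to restore stability. The proofs rest on a two-sided local large deviation estimate for the summaries.

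**Keywords.** Approximate Bayesian computation. Synthetic likelihood. Model misspecification. Heavy tails.

## 1 Introduction

When a model can be simulated but its likelihood cannot be evaluated, inference is often based on a summary statistic $S_n$. Approximate Bayesian computation (ABC), Bayesian synthetic likelihood (BSL; Wood, 2010) and summary-based neural methods then approximate the same object, the conditional distribution of the parameter given $S_n$. We call this the exact posterior.

A model is misspecified, or incompatible, if no parameter value reproduces the limit of the observed summaries (Marin et al., 2014). Existing theory then describes concentration on values that fit as well as possible. Frazier, Robert and Rousseau (2020) obtain such a result for ABC, with a tolerance that stays above the smallest attainable distance. Frazier, Nott and Drovandi (2021) study BSL. They find non-standard behavior under severe misspecification, while in their example mild misspecification is harmless. The failures of neural methods are usually attributed to evaluating a network far from its training data (Kelly et al., 2025).

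These analyses concern the approximations, and leave open whether their common target is worth approximating. Frazier, Nott and Drovandi (2021, Section 5) expect that replacing the Gaussian likelihood by a more flexible one will give a posterior similar to that of BSL. We show that a sufficiently accurate replacement can behave very differently, and much worse.

We make four contributions. The first is a two-sided estimate of the exact likelihood of the summaries, uniform in the parameter and valid almost down to the scale of the sampling error (Theorem 1). At an incompatible summary, the order of this likelihood is set by the tail index of the simulator alone.

Our second contribution is the limit of the exact posterior. For every incompatible summary in a neighbourhood of the model, it concentrates on the parameter values with the smallest tail index (Theorem 2). We also locate the vanishing level of misspecification at which this begins (Theorem 3).

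The third contribution concerns computable methods. Nearest-neighbour ABC finds the best-fitting parameter below an explicit polynomial simulation budget, and ignores the data above it. Any posterior estimator whose average error under the model is small enough must fail in the same way (Corollaries 3 and 4).

Finally, we show that tempering does not remove the problem. A Student error model does so when its degrees of freedom lie below an explicit threshold, and fails above it (Theorem 4).

That a heavy-tailed sum deviates through one large term is classical (Nagaev, 1979). For the recursions studied here, see Kesten (1973), Goldie (1991), Buraczewski et al. (2013) and Mikosch and Wintenberger (2013). Mikosch and Stărică (2000) give the limit theory for sample autocorrelations of GARCH. These results concern probabilities at a fixed parameter value, whereas a posterior requires densities, uniformly in the parameter. The role of tails in resolving Bayesian conflicts goes back to Dawid (1973). Owhadi, Scovel and Sullivan (2015) obtain brittleness by perturbing the prior adversarially; our model and prior are fixed and conventional. To our knowledge, the data-independent limit found here is new.

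### Running example: GARCH(1,1)

Returns are modelled as $y_t=v_t^{1/2}u_t$, with $u_t$ independent standard normal and
$$v_{t+1}=1+\alpha y_t^2+\beta v_t .$$
The prior for $\theta=(\alpha,\beta)$ is uniform on $[0.01,0.10]\times[0.10,0.85]$. The summaries are the first $d\ge3$ sample autocorrelations of $y_t^2$, a standard choice for moment-based estimation (Baillie and Chung, 2001). They identify $\theta$ and are asymptotically normal throughout the parameter space.

Suppose the data come from a log-normal stochastic volatility model with positive persistence, as in Frazier, Nott and Drovandi (2021). Then the exact posterior converges to the point mass at the corner $(0.10,0.85)$. This is so for all parameter values of the volatility model and every $d\geq 3$. The limit is also the same for data arbitrarily close to a GARCH process with, say, $\theta=(0.05,0.30)$.

Section 2 describes the setting and Section 3 gives the asymptotic results. Section 4 examines remedies, and Section 5 concludes. Proofs and the details for the example are in the appendices.

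## 2 Exact posteriors and model misspecification

We consider stationary positive series of the form
$$x_t=v_te_t,\qquad v_{t+1}=\omega_t+\alpha_tx_t+\beta_tv_t=\omega_t+A_tv_t,\qquad A_t=\alpha_te_t+\beta_t. \tag{1}$$
The innovations $e_t$ and the coefficients $(\omega_t,\alpha_t,\beta_t)$ are independent i.i.d. sequences whose laws depend on $\theta\in\Theta\subset\mathbb R^{d_\theta}$. Only $x_1,\dots,x_n$ are observed.

Constant coefficients give GARCH(1,1), with $x_t=y_t^2$, and autoregressive conditional duration models. Random coefficients give latent volatility models whose likelihood is intractable. Taking $\alpha_t=0$ gives a population with immigration and a random growth rate, observed with multiplicative error.

For a finite sequence $p$, extended by zeros, define
$$\Phi(p)=\Big(\sum_i p_ip_{i+j}\Big)_{j=0,\dots,d}.$$
The sample autocovariances are $\widehat\gamma=n^{-1}\Phi(x_1-\bar x,\dots,x_n-\bar x)$, and the summaries are $S_n=(\widehat\gamma_1,\dots,\widehat\gamma_d)/\widehat\gamma_0$. Their population versions are $\gamma(\theta)$ and $b(\theta)$. Let $g_n(\cdot\mid\theta)$ be the density of $S_n$ under (1), and let $\Pi$ be the prior. The exact posterior is
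$$\Pi(\mathrm d\theta\mid S_n)\propto g_n(S_n\mid\theta)\,\Pi(\mathrm d\theta).$$

### 2.1 Model misspecification

The observed data have an arbitrary law $P_\bullet$. If $S_n\to b_\bullet$ in $P_\bullet$-probability, the model is misspecified when $b_\bullet\notin b(\Theta)$.

As a benchmark, take the synthetic likelihood $N\{S_n;b(\theta),\Sigma(\theta)/n\}$, with $\Sigma$ continuous and positive definite on a compact $\Theta$. Its posterior concentrates on the minimizers $\theta_\star$ of $\|\Sigma(\theta)^{-1/2}\{b(\theta)-b_\bullet\}\|$. Each of these satisfies
$$\|b(\theta_\star)-b(\theta_0)\|\le C\|b_\bullet-b(\theta_0)\|\qquad\text{for every }\theta_0\in\Theta.$$
A slightly wrong model therefore gives a slightly wrong answer.

### 2.2 Consequences of model misspecification

The exact likelihood also counts the unusual datasets that each parameter value can produce. In model (1), $v_t$ occasionally reaches order $\sqrt n$. During such a burst, a few innovations of ordinary size can give the observations any prescribed shape $\sqrt n\,p$, which adds approximately $\Phi(p)$ to $\widehat\gamma$.

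Let $\mathcal K$ be the closure of $\{\Phi(p):p\text{ finite and nonnegative}\}$. It is a convex cone, because joining two sequences with $d$ zeros between them adds their values of $\Phi$. A burst can imitate any autocorrelation vector in the open convex set
$$\mathcal R=\{s\in\mathbb R^d:(1,s)\in\operatorname{Int}\mathcal K\}.$$
This set does not depend on $\theta$. Every parameter value can thus explain an incompatible summary in $\mathcal R$ by a single burst, and the posterior will favour the values that make bursts most likely.

## 3 Asymptotic behavior of the exact posterior

We write $a\lesssim a'$ if $a\le Ca'$ for a constant $C$ free of $n$ and $\theta$, and $a\asymp a'$ if both $a\lesssim a'$ and $a'\lesssim a$. A sequence is *negligible* if it is $O(n^{-D})$ for every $D$, uniformly in $\theta$. A posterior *concentrates on* a set if its mass on each neighbourhood of that set tends to one in probability.

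### 3.1 Asymptotic behavior: fixed misspecification

**Assumption 1.** The set $\Theta$ is compact. The innovation $e_t$ has mean one, and each of its moments is bounded on $\Theta$. Its density $f_\theta(e)$ is jointly continuous and positive on $\Theta\times(0,\infty)$, and $f_\theta(e)\lesssim1+e^{-1/2}$.

**Assumption 2.** The law of $(\omega_t,\alpha_t,\beta_t)$ is weakly continuous in $\theta$ and supported in $[1/B,B]\times[0,B]\times[1/B,B]$ for some $B>1$. The equation $\mathbb E_\theta A_t^{\kappa}=1$ has exactly one positive solution $\kappa(\theta)$, and $\kappa(\theta)>4$.

**Remark 1.** The number $\kappa(\theta)$ is the tail index of $x_t$. It is continuous, since $\mathbb E_\theta A_t^p$ is jointly continuous and strictly convex in $p$. We put
$$\kappa_*=\min_\Theta\kappa,\qquad\Theta_*=\{\theta:\kappa(\theta)=\kappa_*\}.$$
The condition $\kappa>4$ gives the products $x_tx_{t+j}$ a finite variance everywhere on $\Theta$. The results below are therefore not caused by infinite variances.

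**Lemma 1.** *Under Assumptions 1–2, $b_j(\theta)=w\phi^j$ for some $w,\phi\in(0,1)$ depending continuously on $\theta$. The set $\mathcal R$ contains every nonzero vector of the form $s_j=\sum_iw_i\phi_i^j$ with $w_i\geq0$, $\sum_iw_i\le1$ and $0<\phi_i<1$.*

Thus $\mathcal R$ is a neighbourhood of $b(\Theta)$, and for $d\ge3$ almost every point of it is incompatible.

**Theorem 1 (Exact likelihood).** *Let Assumptions 1–2 hold, and fix a compact $\mathcal S\subset\mathcal R$ and $\iota,\eta>0$. For all large $n$, all $\theta$, and almost all $s\in\mathcal S$ with $r=\|s-b(\theta)\|\ge n^{-1/2+\iota}$,*
$$n^{1-\eta}(nr)^{-\kappa(\theta)/2}r^{-d}\ \le\ g_n(s\mid\theta)\ \le\ n^{1+\eta}(nr)^{-\kappa(\theta)/2}r^{-d}+\Delta_n(s,\theta), \tag{2}$$
*where $\Delta_n\ge0$ and $\int\Delta_n(s,\theta)\,\mathrm ds$ is negligible.*

At a fixed distance $r$, the leading term is $n^{1-\kappa(\theta)/2+o(1)}$. How well $\theta$ fits does not enter the exponent.

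**Assumption 3.** Every nonempty relatively open subset of $\Theta$ has positive prior mass.

**Assumption 4.** For some $D>0$, $P_\bullet(S_n\in E_n)\to0$ whenever $E_n$ has Lebesgue measure at most $n^{-D}$.

**Remark 2.** A condition of this kind is needed because the exact posterior is defined only for almost every summary. It holds if $S_n$ has a polynomially bounded density, or if $\sqrt n(S_n-b_\bullet)$ converges in total variation to a nondegenerate Gaussian law.

**Theorem 2 (A limit that ignores the data).** *Let Assumptions 1–4 hold, and let $S_n\to b_\bullet\in\mathcal R\setminus b(\Theta)$ in probability. For each nonempty relatively open $U\subset\Theta$,*
$$\frac{\log\Pi(U\mid S_n)}{\log n}\longrightarrow-\frac12\Big\{\inf_{\theta\in U}\kappa(\theta)-\kappa_*\Big\}\qquad\text{in probability.}$$
*In particular, the exact posterior concentrates on $\Theta_*$, whatever the value of $b_\bullet$.*

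The theorem applies however close $b_\bullet$ is to the model and however many lags are used. Narrowing the prior only moves the limit to the heaviest tail that remains. The next two results cover related choices of summaries.

**Corollary 1.** *Suppose the model for the data is $\sigma x_t$, where $\log\sigma$ is a priori independent of $\theta$, with a bounded, continuous and positive density. Add the sample mean to the summaries, and suppose that it converges in probability to a positive constant. Then Theorem 2 holds for the marginal posterior of $\theta$.*

**Corollary 2.** *Take $\widehat\gamma$ as the summary, and let Assumptions 1–4 hold for it. Suppose that $\widehat\gamma\to c_\bullet\notin\gamma(\Theta)$ in probability, and that $\Theta^\circ=\{\theta:c_\bullet-\gamma(\theta)\in\operatorname{Int}\mathcal K\}$ is nonempty. Then the exact posterior concentrates on*
$$\Big\{\theta:\ c_\bullet-\gamma(\theta)\in\mathcal K,\ \ \kappa(\theta)\le\inf_{\Theta^\circ}\kappa\Big\}.$$

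In Corollary 2 the data determine which parameter values a burst can reconcile with them. Among those values, the posterior again selects the heaviest tail.

### 3.2 Asymptotic behavior: vanishing misspecification

We now let the data generating process depend on $n$.

**Assumption 5.** The set $\Theta$ is convex with nonempty interior, $\Pi$ has a density bounded away from zero and infinity, $d>d_\theta$, and $\|b(\theta)-b(\theta')\|\asymp\|\theta-\theta'\|$.

**Theorem 3 (Breakdown level).** *Let Assumptions 1–5 hold. Suppose that $S_n\to b(\theta_0)$ in probability, and that $\min_\theta\|S_n-b(\theta)\|=n^{-a+o_p(1)}$ with $0\le a<1/2$. Define*
$$a_*=\frac{\kappa(\theta_0)-\kappa_*}{\kappa(\theta_0)+2(d-d_\theta)} .$$
*The exact posterior concentrates on $\theta_0$ if $a>a_*$, and on $\Theta_*$ if $a<a_*$.*

In the running example with $d=3$ and $\theta_0=(0.05,0.85)$, we have $a_*>1/2$. Any incompatibility that exceeds $n^{-1/2}$ by a power of $n$ then sends the posterior to the corner.

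### 3.3 Consequences for approximate methods

The bursts responsible for Theorem 2 are only polynomially rare, so simulation finds them.

**Corollary 3 (ABC).** *Let Assumptions 1–3 hold, and let $S_n\to b_\bullet\in\mathcal R\setminus b(\Theta)$ in probability. Draw $\lceil n^a\rceil$ parameters from the prior, where $a>0$, and simulate one dataset for each. Retain the $n^{o(1)}$ parameters whose summaries are nearest to $S_n$. With probability tending to one, all retained parameters lie in any given neighbourhood of*

*(i) $\arg\min_\theta\|b(\theta)-b_\bullet\|$, if $a<\kappa_*/2-1$;*

*(ii) $\Theta_*$, if $a>\kappa_*/2-1$.*

In the running example, $n$ simulations find the best-fitting parameter and $n^{3/2}$ simulations find the corner.

Now let $Q_n(\cdot\mid s)$ be any posterior estimator, such as a trained network. With $\bar g_n(s)=\int g_n(s\mid\theta)\Pi(\mathrm d\theta)$, its average error under the model is
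$$\mathcal E_n=\int\|Q_n(\cdot\mid s)-\Pi(\cdot\mid s)\|_{\mathrm{TV}}\ \bar g_n(s)\,\mathrm ds .$$

**Corollary 4 (Accuracy against robustness).** *Let Assumptions 1–3 hold.*

*(i) Suppose $\mathcal E_n\le n^{1-\kappa_*/2-\eta}$ for some $\eta>0$. Then, for each neighbourhood $U$ of $\Theta_*$, $Q_n(U\mid s)\to1$ in Lebesgue measure on compact subsets of $\mathcal R\setminus b(\Theta)$.*

*(ii) There is an estimator with $\mathcal E_n\le n^{1-\kappa_*/2+o(1)}$ that concentrates on $\arg\min_\theta\|b(\theta)-s\|$ for every $s\notin b(\Theta)$.*

## 4 Robustifying the exact posterior

### 4.1 Tempering the likelihood

Frazier, Nott and Drovandi (2021) find that tempering does not repair BSL. It does not repair the exact posterior either.

**Corollary 5 (Fractional posteriors).** *Under the conditions of Theorem 2, for each $\lambda\in(0,1]$, the posterior proportional to $g_n(S_n\mid\theta)^\lambda\Pi(\mathrm d\theta)$ concentrates on $\Theta_*$.*

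### 4.2 Error models

A second remedy allows for an error in the summaries (Wilkinson, 2013; Frazier and Drovandi, 2021; Ward et al., 2022). Let $\psi$ be a density on $\mathbb R^d$, and put the error on the scale of the sampling error by taking $\psi_n(z)=n^{d/2}\psi(\sqrt nz)$. The resulting posterior is
$$\Pi_\psi(\mathrm d\theta\mid S_n)\propto\Pi(\mathrm d\theta)\int\psi_n(S_n-s)g_n(s\mid\theta)\,\mathrm ds .$$

**Theorem 4 (Critical tail weight).** *Let Assumptions 1–3 hold, and let $S_n\to b_\bullet\in\mathcal R\setminus b(\Theta)$ in probability.*

*(i) If $\psi(z)\lesssim(1+\|z\|)^{-\nu-d}$ for some $\nu>\kappa_*-2$, then $\Pi_\psi(\cdot\mid S_n)$ concentrates on $\Theta_*$.*

*(ii) If $\psi(z)\propto(1+\|z\|^2)^{-(\nu+d)/2}$ with $0<\nu<\kappa_*-2$, then $\Pi_\psi(\cdot\mid S_n)$ converges in total variation, in probability, to*
$$\Pi_\nu(\mathrm d\theta)\propto\|b_\bullet-b(\theta)\|^{-\nu-d}\,\Pi(\mathrm d\theta).$$
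*If Assumption 5 also holds, then $\int\|\theta-\theta_0\|\,\Pi_\nu(\mathrm d\theta)\le C\|b_\bullet-b(\theta_0)\|$ for all $\theta_0\in\Theta$, with $C$ free of $b_\bullet$ and $\theta_0$.*

Gaussian and Laplace errors on this scale therefore always fail. Since $\kappa_*>4$, Cauchy errors always succeed.

**Remark 3.** Limits of the form $\Pi_\nu$ appear in Andrews, Barnhard and Carlson (2026), who study heavy-tailed priors on misspecification in minimum distance problems. Theorem 4 shows that the error model must also compete with the simulator. It has to outweigh the heaviest tail anywhere in the support of the prior, even at values that fit the data badly.

## 5 Discussion

In these models, the stability of Gaussian synthetic likelihood and of low-budget ABC is due to their inaccuracy. Both discount rare simulated datasets, whereas exact conditioning on an incompatible summary is driven by them. Larger simulation budgets and more expressive density estimators can therefore make inference less reliable.

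The results have limits. They determine exponents and not constants, and posterior odds grow only as powers of $n$. We have not studied numerically how quickly the limit is approached. Further summaries, such as quantiles, may exclude some heavy-tailed parameter values. We also have not analysed the particular semiparametric and whitening estimators named by Frazier, Nott and Drovandi (2021).

Theorems 2–4 use the form of model (1) only through the estimate (2) and the deviation bound (6) below. They extend to any simulator for which these two bounds hold with continuous $b$ and $\kappa>4$.

## A Proofs of main results

We often suppress $\theta$. Write $\mu=\mathbb Ex_0$, $m=(\mathbb Ex_0x_j)_{j=0}^d$, $\phi=\mathbb EA_0$ and $M=\max_{t\le n}x_t$. The variables $(e_t,\omega_t,\alpha_t,\beta_t)$ are called the inputs at time $t$.

By convexity, continuity and compactness, $\phi_*=\sup_\theta\phi<1$, and $\sup_\theta\mathbb EA_0^{\kappa(\theta)-\delta}<1$ for $0<\delta\le1$. Minkowski's inequality, applied to $v_t=\sum_{j\ge1}\omega_{t-j}A_{t-j+1}\cdots A_{t-1}$, gives
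$$\sup_\theta\mathbb E\big\{v_0^{\kappa(\theta)-\delta}+x_0^{\kappa(\theta)-\delta}\big\}<\infty. \tag{3}$$
Expanding the centred products gives the deterministic identity
$$n\widehat\gamma_j=\Phi_j(x)-n\bar x^2+O(\bar xM). \tag{4}$$

We use the following *affine structure* repeatedly. Fix a window of consecutive times, and condition on all inputs except the innovations in that window. By (1), the value of $v$ just after the window is an affine function of the observations in it. Every later observation is in turn an affine function of that one value. Hence $\widehat\gamma$ is a quadratic polynomial in the observations in the window. In particular, Lemma 3 with $F,R\to\infty$ shows that $\widehat\gamma$ has a density $q_n(\cdot\mid\theta)$ for large $n$.

**Proposition 1.** *Let Assumptions 1–2 hold, and fix $\iota,\eta,R>0$. The following hold for large $n$, all $\theta$, and almost all $c$ with $r=\|c-\gamma(\theta)\|\ge n^{-1/2+\iota}$.*

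*(i) $q_n(c\mid\theta)\le n(nr)^{-\kappa/2+\eta}r^{-d-1}+\Delta_n'(c,\theta)$, where $\Delta'_n\ge0$ has a negligible integral over $c$.*

*(ii) If $r\le R$ and $(c-\gamma)/r$ lies in a fixed compact subset of $\operatorname{Int}\mathcal K$, then*
$$q_n(c\mid\theta)\gtrsim n(\log n)^{-2}(nr)^{-\kappa/2}r^{-d-1}.$$
*This remains true for the law of $\widehat\gamma$ restricted to the event $\mu/2\le\bar x\le2\mu$.*

*Proof.* Put $H=\sqrt{nr}$, and let $\delta<\iota$ be small.

**Part (i).** Take $L$ from Lemma 3. Given $D$, choose an integer $K$ with $K\delta/2>D+2$. Let $\Omega_n$ be the event on which:

- the conclusions of Lemma 2 hold;
- $\max_{t\le n}e_t\le n^{\delta/(KL)}$;
- every stretch of $KL$ consecutive times in $[1,n]$ contains a window of length $L$ in which all $e_t\ge n^{-\delta}$.

Since $P(e_t<n^{-\delta})\lesssim n^{-\delta/2}$ and each stretch contains $K$ disjoint windows, $P(\Omega_n^c)\lesssim n^{-D}$.

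On $\Omega_n\cap\{\|\widehat\gamma-\gamma\|\ge r\}$, Lemma 2 gives $H^2\lesssim n^\delta(\sqrt n+M^2)$, so $M\gtrsim n^{-\delta/2}H$. We also have $1/B\le v_{t+1}/v_t\lesssim n^{\delta/(KL)}$. Consider a stretch containing the time of the maximum. It contains a time $t\le n-L+1$ at which the event
$$E_t=\{v_t\ge n^{-3\delta}H\}\cap\{n^{-\delta}\le e_t,\dots,e_{t+L-1}\le n^\delta\}$$
occurs.

Fix $t$, and condition on all inputs except $e_t,\dots,e_{t+L-1}$. This fixes $v_t$. The vector $p=(x_t,\dots,x_{t+L-1})/v_t$ has conditional density $\prod_{s=t}^{t+L-1}f_\theta(e_s)v_t/v_s$. On $E_t$ this is $O(n^{L\delta/2})$, and the entries of $p$ are $O(n^{L\delta})$. By the affine structure and Lemma 3, the conditional law of $\widehat\gamma$ restricted to $E_t$ has density at most
$$Cn^{2L^2\delta}(n^{6\delta}/r)^{d+1}\,\mathbf 1\{v_t\ge n^{-3\delta}H\}.$$

Take expectations using (3), and sum over $t$. On $\{c:\|c-\gamma\|\ge r\}$, the law of $\widehat\gamma$ restricted to $\Omega_n$ then has density
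$$\lesssim n^{1+C'\delta}H^{-\kappa+\delta}r^{-d-1},$$
where $C'$ depends on neither $\delta$ nor $D$. Since $nr\ge\sqrt n$, we can choose $\delta$ so that $n^{C'\delta}H^\delta\le(nr)^{\eta/2}$.

Apply this bound with $r=2^in^{-1/2+\iota}$ for $i\ge0$. Let $\Delta_n'$ be the excess of $q_n$ over the first term in (i). Its integral is at most $P(\Omega_n^c)$, and $D$ was arbitrary.

**Part (ii).** By compactness, it suffices to prove the bound on $\gamma+rU$, where $U$ and the box $\mathcal P\subset(0,\infty)^k$ are supplied by Lemma 4. Let $\zeta\in(0,1)$ be a small constant, and put $h=\zeta H$ and $w=\lceil\log^2n\rceil$. Note that $n^{1/4}\log n=o(H)$ and $n^{1/2+\delta}=o(H^2)$. Below, $C$ does not depend on $\zeta$, while the constants in $\gtrsim$ may.

Call a stationary segment of length $\ell\le n$ *typical* if two conditions hold. Its values of $x$ and $v$, and the next value of $v$, are at most $n^{1/4}$. Also, its value of $\Phi$ and its sum are within $n^{1/2+\delta}$ of $\ell m$ and $\ell\mu$. By (3), $\kappa_*>4$ and Lemma 2, a segment is typical with probability tending to one, uniformly in $\ell$ and $\theta$.

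For each multiple $t$ of $w$ in $[1,n/2]$, define an event $F_t$ in five stages.

1. *Before the burst.* The segment $x_1,\dots,x_{t-1}$ is typical. This has probability at least $1/2$.

2. *Build-up.* The first time $\tau>t$ with $v_\tau\ge h$ satisfies $\tau-t\le C\log n$, $v_\tau\le Ch$ and $\sum_{t\le s<\tau}x_s^2\le Ch^2$. By Lemma 5, this has conditional probability $\gtrsim H^{-\kappa}$.

3. *Pattern.* The vector $p=(x_\tau,\dots,x_{\tau+k-1})/H$ lies in $\mathcal P$. For such $p$, $\zeta B^{-k}\le v_s/H\le C$ whenever $\tau\le s\le\tau+k$. The required innovations therefore lie in a compact subset of $(0,\infty)$. So, given the past and all coefficients, $p$ has density $\gtrsim1$ on $\mathcal P$.

4. *Decay.* At the next $k'$ times, $e_s\le\zeta$ and $\beta_s\le\phi_*^{1/2}$. For small $\zeta$ this gives $A_s\le\phi_*^{1/4}$, and we choose $k'>d$ with $\phi_*^{k'/4}\le\zeta$. Since $P(\beta_s\le\phi_*^{1/2})\ge1-\phi_*^{1/2}$, this stage has probability $\gtrsim1$. Its observations have sum of squares at most $Ch^2$. At $\tau'=\tau+k+k'$, we have $v_{\tau'}\le Ch$.

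5. *After the burst.* Draw $\tilde v_{\tau'}$ independently from the stationary law, and run (1) from it with the same inputs, obtaining $\tilde x$. Require that $\tilde x_{\tau'},\dots,\tilde x_n$ is typical and that $\sum_{s\ge\tau'}e_sA_{\tau'}\cdots A_{s-1}\le4/(1-\phi_*)$. By Markov's inequality, this has probability at least $1/2$. It implies $\sum_{s\ge\tau'}|x_s-\tilde x_s|\le Ch$.

The events in stages 4 and 5 do not involve $p$. On $F_t$, write $x=x'+Hp+x''$, where $x'$ consists of the two typical segments and $p$ is placed in its window. Then
$$\max_s x'_s\le n^{1/4},\qquad\|x''\|_2\le C\zeta H,\qquad\|Hp+x''\|_1\le CH\log n.$$
The cross terms in $\Phi$ between $x'$ and the rest are $O(n^{1/4}H\log n)=o(H^2)$. Moreover $\Phi(x')-nm=o(H^2)$, $\sum_sx_s-n\mu=o(H^2)$ and $M\le CH$. Since $H^2\le Rn$, it follows that $\bar x=\mu+o(1)$. Equation (4) now gives
$$\sup_{p\in\mathcal P}\big\|(\widehat\gamma-\gamma)/r-\Phi(p)\big\|\le C\zeta+o(1).$$

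Given everything except the innovations in stage 3, $(\widehat\gamma-\gamma)/r$ is a quadratic polynomial in $p$. Fix $\zeta$ small enough for Lemma 4 to apply. The law of $\widehat\gamma$ restricted to $F_t$ then has density $\gtrsim H^{-\kappa}r^{-d-1}$ on $\gamma+rU$.

On $F_t$, the first passage of $v$ above $h$ occurs in $(t,t+w)$. The events $F_t$ are therefore disjoint, and summing over the $\asymp n/w$ values of $t$ completes the proof. ∎

**Proof of Theorem 1.** We have
$$g_n(s\mid\theta)=\int_0^\infty c^d\,q_n\{c(1,s)\mid\theta\}\,\mathrm dc,\qquad\|c(1,s)-\gamma\|\asymp r+|c-\gamma_0|.$$
Apply Proposition 1 with $\iota/2$ and a small $\eta'<\eta$. Using $c^d\lesssim1+|c-\gamma_0|^d$, the first term of part (i) integrates to at most $Cn(nr)^{-\kappa/2+\eta'}r^{-d}$. This proves the upper bound.

For the lower bound, take $c=\gamma_0(1+tr)$ with $T\le t\le2T$. Then
$$c(1,s)-\gamma=\gamma_0r\,\big[\,t(1,s)+(0,\{s-b(\theta)\}/r)\,\big].$$
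For a large constant $T$, the direction of this vector lies in a fixed compact subset of $\operatorname{Int}\mathcal K$, and its norm is $\asymp r$. Integrate part (ii) over this range of $c$, which has length $\asymp r$. ∎

**Proof of Theorem 2.** Let $\mathcal S\subset\mathcal R\setminus b(\Theta)$ be a closed ball around $b_\bullet$. On $\mathcal S\times\Theta$ we have $r\asymp1$. Fix any $D$. By Markov's inequality, $\int\Delta_n(s,\theta)\Pi(\mathrm d\theta)\le n^{-D}$ for $s$ outside a set of negligible measure. For such $s\in\mathcal S$ and any $\eta>0$, Theorem 1, Assumption 3 and the continuity of $\kappa$ give, for large $n$,
$$n^{1-\inf_U\kappa/2-\eta}\le\int_Ug_n(s\mid\theta)\Pi(\mathrm d\theta)\le n^{1-\inf_U\kappa/2+\eta}. \tag{5}$$
By Assumption 4, this holds at $s=S_n$ with probability tending to one. Divide by the same estimate for $U=\Theta$. ∎

**Proof of Corollaries 1, 2 and 5.** For Corollary 1, let $\pi_0$ be the density of $\log\sigma$. Given $\theta$, the log sample mean and $S_n$ have joint density
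$$g_n(s\mid\theta)\,\mathbb E_\theta\{\pi_0(l-\log\bar x)\mid S_n=s\}$$
at $(l,s)$. This is at most $Cg_n(s\mid\theta)$. For bounded $l$, it obeys the lower bound in (2), by the last assertion of Proposition 1(ii). The proof of Theorem 2 therefore applies.

For Corollary 2, use the notation of Lemma 2. Since $\Phi_0(x^+)\ge(M-n^{1/4})_+^2$, part (b) of that lemma shows that $M\lesssim\sqrt n$ when $\widehat\gamma$ is bounded. It then gives $\operatorname{dist}(\widehat\gamma-\gamma,\mathcal K)\lesssim n^{\delta-1/4}$, off an event of negligible probability.

Hence the values of $\theta$ with $\operatorname{dist}\{c_\bullet-\gamma(\theta),\mathcal K\}\ge\eta$ give negligible probability to the ball of radius $\eta/2$ around $c_\bullet$. They are handled in the same way as $\Delta_n$. By Proposition 1, the values with $\kappa\ge\inf_{\Theta^\circ}\kappa+\eta$ also have vanishing posterior mass. By compactness, for small $\eta$ these two sets cover the complement of any given neighbourhood of the stated limit set.

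For Corollary 5, raise (2) to the power $\lambda$ and use $\int\Delta_n^\lambda\,\mathrm d\Pi\le(\int\Delta_n\,\mathrm d\Pi)^\lambda$. ∎

**Proof of Theorem 3.** Let $\widehat\theta$ attain the minimal distance $\epsilon_n$. Then $\widehat\theta\to\theta_0$ in probability, and $\|S_n-b(\theta)\|\asymp\epsilon_n+\|\theta-\widehat\theta\|$. The term $\Delta_n$ is handled as before.

Write $\kappa_0=\kappa(\theta_0)$, and let $V$ be a ball around $\theta_0$ on which $|\kappa-\kappa_0|\le\eta$. By (2) and Assumption 5, with probability tending to one,
$$\int_Vg_n(S_n\mid\theta)\,\Pi(\mathrm d\theta)=n^{1-\kappa_0/2+O(\eta)}\int_{V\cap\Theta}(\epsilon_n+\|\theta-\widehat\theta\|)^{-\kappa_0/2-d}\,\mathrm d\theta=n^{1-\kappa_0/2+a(\kappa_0/2+d-d_\theta)+O(\eta)}.$$
Outside $V$ we have $r\asymp1$, so (5) applies there. Apart from its $O(\eta)$ term, the exponent above exceeds $1-\kappa_*/2$ if $a>a_*$, and is smaller if $a<a_*$. In the second case $\kappa_0>\kappa_*$, so a small $V$ is separated from $\Theta_*$. Taking $\eta$ and $V$ small proves both claims. ∎

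**Proof of Corollaries 3 and 4.** Suppose $\|S_n-b(\theta)\|>1/\log n$. Then $\|\widehat\gamma-\gamma\|\gtrsim1/\log n$, and Lemma 2 forces $M\ge n^{1/2-\delta}$ off an event of negligible probability. By (3) and a union bound,
$$\sup_\theta P_\theta\{\|S_n-b(\theta)\|>1/\log n\}\le n^{1-\kappa_*/2+o(1)}. \tag{6}$$

In Corollary 3(i), (6) shows that with probability tending to one every simulated summary is within $1/\log n$ of its $b(\theta)$. A positive fraction of the draws have $\|b(\theta)-b_\bullet\|$ within $\eta$ of its minimum. All retained draws are therefore within $2\eta$ of that minimum.

In Corollary 3(ii), take the ball around $S_n$ with volume $n^{\kappa_*/2-1-a+\eta}$, where $\eta$ is small enough for this to vanish. By (2), the number of simulated summaries in the ball is binomial with mean $n^{\eta+o(1)}$. So all retained draws come from the ball, with probability tending to one. The expected number of draws in it with $\kappa\ge\kappa_*+4\eta$ is at most $n^{-\eta+o(1)}$.

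For Corollary 4(i), the lower bound in (2) gives $\bar g_n\ge n^{1-\kappa_*/2-\eta/2}$ on a compact $\mathcal S\subset\mathcal R\setminus b(\Theta)$. Hence
$$\int_{\mathcal S}\|Q_n(\cdot\mid s)-\Pi(\cdot\mid s)\|_{\mathrm{TV}}\,\mathrm ds\le n^{-\eta/2},$$
and (5) completes the proof.

For Corollary 4(ii), use the exact posterior when $s$ is within $1/\log n$ of $b(\Theta)$, and otherwise a point mass at a best-fitting parameter. The error is bounded by (6). ∎

**Proof of Theorem 4.** Split the integral defining $\Pi_\psi$ over the ball $\mathcal S$ from the proof of Theorem 2 and its complement. We have $\psi_n\lesssim n^{d/2}$ and $\int_{\mathcal S}\psi_n(S_n-s)\,\mathrm ds\to1$. By (2), the part over $\mathcal S$ is therefore $n^{1-\kappa(\theta)/2+o_p(1)}$, uniformly in $\theta$.

In case (i), the part over the complement is $O_p(n^{-\nu/2})$. Since $-\nu/2<1-\kappa_*/2$, the posterior concentrates on $\Theta_*$.

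In case (ii), $n^{\nu/2}\psi_n(S_n-s)$ converges in probability, uniformly over $s\notin\mathcal S$, to a constant multiple of $\|b_\bullet-s\|^{-\nu-d}$. By (6), the part over the complement is $Cn^{-\nu/2}\|b_\bullet-b(\theta)\|^{-\nu-d}\{1+o_p(1)\}$, uniformly in $\theta$. It now dominates the part over $\mathcal S$, which proves the convergence.

Finally, let $\widehat\theta$ attain $\epsilon=\min_\theta\|b_\bullet-b(\theta)\|$. Under Assumption 5, the density of $\Pi_\nu$ is
$$\asymp\epsilon^{\nu+d-d_\theta}(\epsilon+\|\theta-\widehat\theta\|)^{-\nu-d}.$$
Since $\nu+d>d_\theta+1$, this gives $\int\|\theta-\widehat\theta\|\,\mathrm d\Pi_\nu\lesssim\epsilon$. Both $\epsilon$ and $\|\widehat\theta-\theta_0\|$ are $\lesssim\|b_\bullet-b(\theta_0)\|$. ∎

## B Key lemmas

**Proof of Lemma 1.** Equation (1) gives $\gamma_j=\phi^{j-1}\gamma_1$ for $j\ge1$, where $\phi=\mathbb E\alpha_0+\mathbb E\beta_0$ and
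$$\gamma_1=\gamma_0\,\mathbb E\alpha_0+\operatorname{var}(v_0)\,\mathbb E\beta_0.$$
A constant $v_0$ would force $A_0<1$ almost surely, contrary to Assumption 2. Hence $0<\operatorname{var}(v_0)<\gamma_0$, and $0<b_1<\phi$. All these moments are continuous in $\theta$.

For the second claim, $\mathcal K$ is a closed convex cone containing $(1,0,\dots,0)$. It therefore suffices to show that $(1,\phi,\dots,\phi^d)$ is interior for each $\phi\in(0,1)$. This vector is proportional to $\Phi(p)$, where $p_i=\phi^i\mathbf 1\{i\ge0\}$. By truncation, $\Phi$ maps every nonnegative square-summable sequence into $\mathcal K$.

If $\Phi(p)$ were not interior, some $\xi\ne0$ would satisfy $\xi^\top z\ge0$ on $\mathcal K$ and $\xi^\top\Phi(p)=0$. Differentiating in the positive entries of $p$ gives
$$\sum_{j=0}^d\xi_j(p_{i+j}+p_{i-j})=0\qquad(i\ge0).$$
The case $i=d$ gives $\sum_j\xi_j(\phi^j+\phi^{-j})=0$. The cases $0\le i<d$ then give $\sum_{j>i}\xi_j\phi^{-j}=0$. Hence $\xi=0$, a contradiction. ∎

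**Lemma 2 (Truncation).** *Let $0<\delta<1/8$, $x_t^-=\min(x_t,n^{1/4})$ and $x_t^+=x_t-x_t^-$. Off an event of negligible probability:*

*(a) for all $\ell\le n$, $\|\Phi(x_1^-,\dots,x_\ell^-)-\ell m\|+|\sum_{t\le\ell}x_t^--\ell\mu|\le n^{1/2+\delta}$;*

*(b) $\|\Phi(x^+)\|\lesssim n^\delta M^2$, and $\|n(\widehat\gamma-\gamma)-\Phi(x^+)\|\lesssim n^\delta(n^{1/2}+n^{1/4}M+n^{-1/2}M^2)$.*

*Proof.* Let $w=\lceil\log^2n\rceil$, and obtain $x_t^\circ\le x_t$ by restarting (1) from zero at time $t-w$. Then $\mathbb E(x_t-x_t^\circ)=\mu\phi^w$. So $\max_{t\le n}(x_t-x_t^\circ)\le n^{-2}$ off an event of negligible probability, and it suffices to treat $x^\circ$.

Split the times into residue classes modulo $w+d+1$. Within a class, the truncated products at lag $j\le d$ are i.i.d. and bounded by $\sqrt n$, with bounded variance by (3). By Bernstein's inequality, their partial sums are all within $n^{1/2+\delta/2}$ of their means, off an event of negligible probability. Truncation changes the mean of each product by at most $n^{-1/2}\mathbb E\max(x_0,x_j)^4\lesssim n^{-1/2}$. Summing over the classes, and arguing in the same way for the linear terms, proves (a).

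In each class, the number of $t$ with $x_t^\circ>n^{1/4}-1$ is binomial with bounded mean. Off an event of negligible probability, $x^+$ therefore has at most $n^\delta$ nonzero entries. This bounds $\Phi(x^+)$, and gives
$$\|\Phi(x)-\Phi(x^-)-\Phi(x^+)\|\lesssim n^{1/4+\delta}M,\qquad n|\bar x-\mu|\le n^\delta(n^{1/2}+M).$$
Substituting these bounds into (4) proves (b). ∎

**Lemma 3 (Smoothing by one window).** *There are $L$ and $C$, depending only on $d$, with the following property. Let $(x_1,\dots,x_n)$ be an affine function of $p\in\mathbb R^L$. Suppose that $L$ consecutive entries equal $up$, where $u>0$, and that the other entries depend on $p$ through a single linear form. If a measure on $[-R,R]^L$, $R\ge1$, has density at most $F$, then its image under $p\mapsto\widehat\gamma$ has density at most $CFR^L(n/u^2)^{d+1}$.*

*Proof.* For a unit vector $\xi$, the Hessian of $\xi^\top\Phi(p)$ is a Toeplitz matrix with operator norm at most $2\sqrt{d+1}$. Its squared Frobenius norm is at least $L$ when $L\ge2d$. It therefore has at least $3L/\{16(d+1)\}$ singular values of size $1/2$ or more. Choose $L$ to make this number at least $2d+7$.

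Put $\Psi(p)=n\widehat\gamma/u^2$. The entries outside the window and the centring add a map of rank at most two to the embedding of $p$. They change the Hessian by a matrix of rank at most four. The Hessian of $\xi^\top\Psi$ thus keeps at least $2d+3$ singular values of size $1/2$ or more.

Let $p\sim N(0,R^2I)$. Diagonalizing the Hessian and computing the Gaussian integrals gives, for all $\xi\in\mathbb R^{d+1}$,
$$|\mathbb E\exp\{\mathrm i\,\xi^\top\Psi(p)\}|\le(1+\|\xi\|^2/4)^{-(2d+3)/4}.$$
The right side is integrable, so $\Psi(p)$ has a density bounded by a constant. The given measure is at most $CFR^L$ times this Gaussian law, and rescaling completes the proof. ∎

**Lemma 4 (Patterns).** *For each $z\in\operatorname{Int}\mathcal K$ there are a compact box $\mathcal P\subset(0,\infty)^k$, a neighbourhood $U$ of $z$ and a constant $c_0>0$ with the following property. If $\Psi$ is a quadratic polynomial map with $\sup_{\mathcal P}\|\Psi-\Phi\|\le c_0$, then the image under $\Psi$ of Lebesgue measure on $\mathcal P$ dominates $c_0$ times Lebesgue measure on $U$.*

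*Proof.* An interior point is a positive combination of $d+1$ linearly independent points of $\mathcal K$. After a small perturbation, these points have the form $\Phi(p^{(i)})$. Join suitable multiples of the $p^{(i)}$, with $d$ zeros between them. This gives $p$ with $\Phi(p)=z$. Varying the $d+1$ multiples shows that the derivative of $\Phi$ at $p$ is onto.

Add a small positive constant to every entry, and use the implicit function theorem to adjust the multiples. We obtain a strictly positive $p$ with the same two properties.

Choose $d+1$ coordinates in which the derivative is invertible, and a small box $\mathcal P$ around $p$. For quadratic polynomials on $\mathcal P$, the supremum norm controls the $C^2$ norm. The inverse function theorem therefore applies uniformly over $\Psi$ close to $\Phi$, and over the remaining coordinates near their central values. In the chosen coordinates, each such map covers a fixed neighbourhood $U$ of $z$ and has a bounded Jacobian. Change variables and integrate over the remaining coordinates. ∎

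The last lemma uses the classical exponential change of measure for random walks.

**Lemma 5 (Build-up).** *There is a constant $C$ with the following property. Let $h\ge2$, start (1) from $v_0\in[1/B,h)$, and put $\tau=\min\{t:v_t\ge h\}$. Then*
$$P_\theta\Big(\tau\le C\log h,\ \ v_\tau\le Ch,\ \ \sum_{t<\tau}x_t^2\le Ch^2\Big)\gtrsim h^{-\kappa(\theta)}.$$

*Proof.* Under a measure $Q$, let the inputs be i.i.d. with density $A_t^\kappa$ relative to their original law. Then $\mathbb E_QA_t^{-1}=\mathbb EA_t^{\kappa-1}\le q<1$, uniformly in $\theta$. Since $v_{t+j}\ge v_tA_t\cdots A_{t+j-1}$, the conditional $Q$-probability that $v_{t+j}\le2v_t$ is at most $2q^j$. The expected number of visits of $v$ to any interval $[u,2u)$ is therefore at most $2/(1-q)$.

Summing over dyadic intervals below $h$ gives $\mathbb E_Q\tau\lesssim\log h$ and $\mathbb E_Q\sum_{t<\tau}v_t^2\lesssim h^2$. Given the past, the conditional $Q$-expectation of $x_t^2+v_{t+1}^2$ is $\lesssim v_t^2$. Hence
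$$\mathbb E_Q\Big(v_\tau^2+\sum_{t<\tau}x_t^2\Big)\lesssim h^2.$$
By Markov's inequality, the stated event has $Q$-probability at least $1/2$ when $C$ is large. On this event, $A_0\cdots A_{\tau-1}\le v_\tau/v_0\le BCh$. Its original probability is therefore at least $(BCh)^{-\kappa}/2$. ∎

## C Additional details for the GARCH model

**The assumed model.** Here $e_t=u_t^2$, which satisfies Assumption 1. The function $\kappa$ is strictly decreasing in both $\alpha$ and $\beta$, so $\Theta_*=\{(0.10,0.85)\}$. Using $\mathbb Eu_t^{2j}=(2j-1)!!$, at this point $\mathbb EA_t^4\approx0.959$ and $\mathbb EA_t^5\approx1.051$. Hence $4<\kappa_*<5$, which verifies Assumption 2. At $(0.05,0.85)$ we have $\mathbb EA_t^{12}\approx0.73$, so $\kappa(\theta_0)>12>2\kappa_*+2$. This gives $a_*>1/2$ when $d=3$.

With $\phi=\alpha+\beta$, the autocorrelations satisfy $b_2/b_1=\phi$ and
$$b_1=\phi-\frac{\beta(1-\phi^2)}{1+\beta^2-2\phi\beta}.$$
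For fixed $\phi$, the derivative of $b_1$ in $\beta$ is strictly negative. So $b$ is an injective immersion on a compact rectangle, and Assumption 5 holds.

**The data.** Let $x_t=\exp(h_t)u_t^2$, where $h_t$ is an independent stationary Gaussian autoregression with variance $\varsigma^2>0$ and coefficient $\rho\in(0,1)$. By ergodicity, $S_n\to b_\bullet$, where
$$b_{\bullet,j}=\frac{\exp(\varsigma^2\rho^j)-1}{3\exp(\varsigma^2)-1}=\sum_{i\ge1}\frac{\varsigma^{2i}}{i!\,\{3\exp(\varsigma^2)-1\}}(\rho^i)^j .$$
Lemma 1 gives $b_\bullet\in\mathcal R$. The Cauchy–Schwarz inequality gives $b_{\bullet,1}b_{\bullet,3}>b_{\bullet,2}^2$, whereas equality holds on $b(\Theta)$. The model is therefore misspecified.

For Assumption 4, condition on everything except $u_1,\dots,u_L$. On an event of probability arbitrarily close to one, $\widehat\gamma_0$ is bounded and Lemma 3 applies with fixed $F$ and $R$. Restricted to that event, $S_n$ has density $O(n^{d+1})$. Assumption 4 thus holds with $D=d+2$.

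For an arbitrarily small misspecification, multiply a squared GARCH series with parameter $\theta_0$ by $\exp(h_t)$. Its autocovariances at lags $j\ge1$ are proportional to $\{\mu^2+\gamma_j(\theta_0)\}\exp(\varsigma^2\rho^j)-\mu^2$. This is again a positive mixture of distinct geometric sequences, so $b_\bullet\notin b(\Theta)$. As $\varsigma\to0$, $b_\bullet\to b(\theta_0)\in\mathcal R$, and Assumption 4 holds by the same argument. Theorem 2 therefore applies for every sufficiently small $\varsigma>0$.
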